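\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Pomega}{\mathcal{P}_{\Omega}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Guaranteed Deterministic Tensor Completion via the Sign Pattern of the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forecasting a multidimensional time series can be posed as completing a tensor whose missing entries are fixed in advance. Shu, Li, Jin and Wang showed that tensor nuclear norm minimization is exact when every horizontal and lateral sub-tensor misses less than a fraction $1/(2\mu r(r_s+1))$ of its entries, where $\mu$ is the incoherence parameter, $r$ the tubal rank and $r_s$ the multi-rank sum. We give a short, elementary proof of this theorem. From the entrywise signs of the error of a competing completion, we write down one matrix which shows that the competitor has larger nuclear norm. There is no dual certificate to construct, no operator to invert and no separate uniqueness argument. The proof allows any missing fraction below $1/(4\mu r)$, the threshold previously given for matrices, and this is optimal within a factor of two. As a consequence, the bound on the forecast horizon grows by the factor $(r_s+1)/2$.
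\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{emperature} fields, network flows and traffic counts produce an array of measurements at each time step. Stacking these arrays gives a tensor, and the future is a block of its entries that has not been observed. Since this block is not random, guarantees for random sampling \cite{candes2009,recht2011,zhang2017} do not say how much of it can be recovered.

Shu, Li, Jin and Wang \cite{shu2025} addressed this question within the \textit{tensor Singular Value Decomposition} (t-SVD) framework. Let $\rho(\Omega)$ be the smallest observed fraction of any horizontal or lateral sub-tensor. Their main result \cite[Theorem~III.1]{shu2025} concerns a $\mu$-incoherent tensor of tubal rank $r$ and multi-rank sum $r_s$. It states that the tensor is the unique completion of least \textit{Tensor Nuclear Norm} (TNN) whenever
\begin{equation}\label{eq:old}
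\rho(\Omega)>1-\frac{1}{2\mu r(r_s+1)}.
\end{equation}
Their forecasting guarantee is a consequence of this theorem.

Results of this kind are usually proved with a dual certificate, a single subgradient that is supported on the observed entries and serves against all competitors at once. Meeting the support constraint requires solving a linear system and estimating its solution. We avoid the constraint by treating one competitor at a time. It is then enough to have a subgradient whose entries have the same signs as the nonzero entries of that competitor's error, and such a subgradient has an explicit formula. The paper makes three contributions:
\begin{itemize}
\item The completion theorem of \cite{shu2025} is proved for tensors of every order and shape, using only the SVD, the triangle inequality and the Cauchy--Schwarz inequality.
\item The same proof replaces $2(r_s+1)$ in \eqref{eq:old} by $4$. An example shows that no constant below $2$ is possible.
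\item The exact prediction theorem of \cite{shu2025} follows, also without the multi-rank sum.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work and what we borrow from it. Section~\ref{sec:completion} states the completion theorem and compares proof methods. Section~\ref{sec:prediction} treats prediction, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendices, with the whole of the main proof in Appendix~\ref{app:main}.

\section{Related Works}\label{sec:rel}

\subsection{Deterministic completion theory}
Chandrasekaran et al.\ \cite{cspw2011} separated a low-rank matrix from a sparse one under a bound on the number of corruptions per row and column. Hsu et al.\ \cite{hsu2011} and Chen et al.\ \cite{chen2013} raised the admissible fraction to order $1/(\mu r)$, and the latter also treated erasures. Liu et al.\ \cite{liu2021} studied completion through isomerism and relative condition numbers. Their Theorems~3.4 and~4.2 together give exact matrix completion when $\rho>1-1/(4\mu r)$. Thus the matrix case of our Theorem~\ref{thm:main}, including its constant, is their statement. We prove it afresh and invoke none of these recovery theorems.

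Our ingredients also have a history. The form of the nuclear norm subgradients is due to Watson \cite{watson1992}, and letting the subgradient depend on the error is a standard step in optimality lemmas \cite{candes2009,recht2011}. Bounding a spectral norm by row and column sums is Schur's test \cite{schur1911}, which is applied to sparse matrices in \cite{cspw2011,hsu2011}. The closest precedent is the work of Hsu et al.: our entrywise bound on the last three terms of \eqref{eq:four} is the dual form of the estimate in \cite[Lemma~1]{hsu2011}. What we add is that one application of these estimates, to the signs of the error, already proves the theorem.

\subsection{Time series prediction via matrix/tensor completion}
Liu and Zhang \cite{liu2023} obtained a guaranteed forecast horizon by minimizing the nuclear norm of a convolution matrix, in which the unknown future is spread over many rows and columns. Shu et al.\ \cite{shu2025} convolve along time only and keep the remaining modes as a tensor. Later variants include a temporal Hankel model \cite{shu2025b} and an inductive version of convolution nuclear norm minimization \cite{li2026}. We keep the model of \cite{shu2025} and its reduction of prediction to completion.

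\section{Deterministic Tensor Completion}\label{sec:completion}
This section fixes the notation and states the recovery guarantee. The definitions are those of \cite{shu2025}.

\subsection{T-SVD Framework}
For matrices, $\norm{\cdot}$ and $\norm{\cdot}_*$ are the spectral and nuclear norms, $\norm{H}_1=\sum_{i,j}|H_{ij}|$, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The length of a vector is its Euclidean norm $\norm{\cdot}_2$.

Let $m=m_3\cdots m_d$. We write the entries of $\X\in\R^{m_1\times\cdots\times m_d}$ as $\X_{(i,j,g)}$, where $g$ ranges over the group $\mathbb{Z}_{m_3}\times\cdots\times\mathbb{Z}_{m_d}$. Fixing $i$, $j$ or $g$ gives a horizontal sub-tensor, a lateral sub-tensor or a face slice, respectively.

\begin{definition}[T-product \cite{kilmer2011,martin2013}]
The t-product and the transpose are given by
\begin{align*}
[\A*\B]_{(i,j,g)}&=\sum_{l,g'}\A_{(i,l,g-g')}\B_{(l,j,g')},\\
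[\A\tp]_{(j,i,g)}&=\A_{(i,j,-g)}.
\end{align*}
The identity tensor $\mathcal{I}$ has the identity matrix as its face slice at $g=0$ and vanishes elsewhere.
\end{definition}

\begin{definition}[Block circulant matrix \cite{kilmer2011,martin2013}]
The $m_1m\times m_2m$ matrix $\bcirc(\X)$ has entries
\begin{equation}\label{eq:bcirc}
[\bcirc(\X)]_{(i,g),(j,g')}=\X_{(i,j,g-g')}.
\end{equation}
\end{definition}
By these formulas, $\bcirc$ turns t-products, transposes and $\mathcal{I}$ into their matrix counterparts. Moreover, each row of $\bcirc(\X)$ lists the entries of one horizontal sub-tensor of $\X$, once each. Each column does the same for one lateral sub-tensor.

\begin{definition}[Tensor nuclear norm and multi-rank sum \cite{lu2020,qin2022,shu2025}]
Let $\bar{\X}$ be the discrete Fourier transform of $\X$ in $g$, and let $\bdiag(\bar{\X})$ be the block diagonal matrix of its face slices. Then $\norm{\X}_{\circledast}=\frac1m\norm{\bdiag(\bar{\X})}_*$, and the multi-rank sum $r_s$ is the rank of $\bdiag(\bar{\X})$.
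\end{definition}
Written in the orthonormal Fourier bases, $\bcirc(\X)$ becomes $\bdiag(\bar{\X})$. This gives the standard identity
\begin{equation}\label{eq:tnn}
\norm{\X}_{\circledast}=\tfrac1m\norm{\bcirc(\X)}_*.
\end{equation}

\begin{definition}[Skinny t-SVD \cite{martin2013,qin2022}]
The skinny t-SVD of $\M$ is the factorization $\M=\U*\mathcal{S}*\V\tp$, in which $\U\tp*\U=\V\tp*\V=\mathcal{I}$ and $\mathcal{S}\in\R^{r\times r\times m_3\times\cdots\times m_d}$ has diagonal face slices and nonzero diagonal tubes. The number $r$ is the tubal rank.
\end{definition}

\subsection{Deterministic Tensor Completion}
A tensor $\M\in\R^{m_1\times\cdots\times m_d}$ is observed on a fixed set $\Omega$ of positions, and $\Pomega$ sets all other entries to zero. The TNN model is
\begin{equation}\label{eq:model}
\min_{\X}\ \norm{\X}_{\circledast},\quad\text{s.t. }\Pomega(\X)=\Pomega(\M).
\end{equation}
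The zero tensor is recovered from any $\Omega$, so we assume $\M\neq0$ throughout.

\begin{definition}[Minimum sampling ratio \cite{shu2025}]
The ratio $\rho(\Omega)$ is the minimum, over all horizontal and lateral sub-tensors, of the fraction of their positions that lie in $\Omega$.
\end{definition}

\begin{definition}[Tensor incoherence conditions \cite{qin2022,shu2025}]
A tensor with skinny t-SVD $\U*\mathcal{S}*\V\tp$ and tubal rank $r$ is $\mu$-incoherent if, for all $i$ and $j$,
\begin{equation}\label{eq:inc}
\norm{\U_{(i,:,:)}}_F^2\le\frac{\mu r}{m_1m},\qquad
\norm{\V_{(j,:,:)}}_F^2\le\frac{\mu r}{m_2m}.
\end{equation}
\end{definition}
In \cite{shu2025} the first norm is written $\norm{\U\tp*\mathring{\mathfrak{e}}^{(i)}}_F$, where the column tensor $\mathring{\mathfrak{e}}^{(i)}$ has a single $1$, in its $i$-th horizontal sub-tensor. That product is a rearrangement of $\U_{(i,:,:)}$, and likewise for $\V$, so the conditions are the same.

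\subsection{Exact Recovery Guarantee}
\begin{theorem}\label{thm:main}
Let $\M\in\R^{m_1\times\cdots\times m_d}$ be $\mu$-incoherent with tubal rank $r$. If
\begin{equation}\label{eq:new}
\rho(\Omega)>1-\frac{1}{4\mu r},
\end{equation}
then the TNN model \eqref{eq:model} has $\M$ as its only minimizer. In particular, this holds under condition \eqref{eq:old}.
\end{theorem}
The last sentence is \cite[Theorem~III.1]{shu2025}. It follows from the first part because a nonzero tensor has $r_s\ge1$, so that $2(r_s+1)\ge4$. The next result shows that the missing fraction allowed by \eqref{eq:new} can be improved by a factor of at most two.

\begin{proposition}\label{prop:sharp}
For all $r\ge1$ and all $m_3,\dots,m_d$, there are a $\mu$-incoherent tensor $\M$ of tubal rank $r$, with $\mu=m$, and a set $\Omega$ with $\rho(\Omega)=1-1/(2\mu r)$, such that $\M$ is not the unique minimizer of \eqref{eq:model}.
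\end{proposition}

\subsection{Comparison with certificate-based proofs}
The proofs of \cite{shu2025} are in a supplement that we have not seen, so we compare with the established method, as used in \cite{candes2009,cspw2011,hsu2011,chen2013}. That method has four stages. An optimality lemma reduces uniqueness to an injectivity condition and the existence of a certificate. A composition of projections, onto the tangent space and onto the bad entries, is shown to be a contraction. The certificate is obtained by least squares or a Neumann series. Finally, its spectral norm is estimated.

Our proof replaces these stages with one formula. For a matrix $M=U\Sigma V\tp$ and an error $H$, take
\[
W=UV\tp+\lambda\,(I-UU\tp)\sgn(H)(I-VV\tp),
\]
where $\sgn$ acts entrywise and $\lambda>0$ is a normalization. The matrix $W$ is a subgradient at $M$, and its entries differ from those of $\lambda\sgn(H)$ by less than $\lambda$. Hence $\langle W,H\rangle>0$, which gives optimality and uniqueness together. The argument uses the lengths of the rows of $U$ and $V$, but never their number of columns. For $M=\bcirc(\M)$ that number is $r_s$, which explains why $r_s$ drops out.

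\section{Multidimensional Time Series Prediction}\label{sec:prediction}
Let $\M\in\R^{t\times n_1\times\cdots\times n_p}$ be a time series whose first mode is time. The set $\Omega$ now consists of all positions in the first $t-h$ time steps, and $h$ is the forecast horizon.

\subsection{Temporal Convolution Tensor}
\begin{definition}[Temporal convolution tensor \cite{shu2025}]
For a kernel size $k\le t$, the tensor $\T_k(\X)\in\R^{t\times k\times n_1\times\cdots\times n_p}$ has entries
\[
[\T_k(\X)]_{(i,j,g)}=\X_{(i-j+1,\,g)},
\]
with the time index read modulo $t$.
\end{definition}
The \textit{Temporal Convolution Tensor Nuclear Norm} (TCTNN) model of \cite{shu2025} is
\begin{equation}\label{eq:tctnn}
\min_{\X}\ \norm{\T_k(\X)}_{\circledast},\quad\text{s.t. }\Pomega(\X)=\Pomega(\M).
\end{equation}

\subsection{Exact Prediction Guarantee}
\begin{theorem}\label{thm:pred}
Let $\T_k(\M)$ be $\mu_{\T}$-incoherent with tubal rank $r_{\T}$. If
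\begin{equation}\label{eq:horizon}
h<\frac{k}{4\mu_{\T}r_{\T}},
\end{equation}
then the TCTNN model \eqref{eq:tctnn} has $\M$ as its only minimizer.
\end{theorem}
Under the same incoherence hypothesis, \cite[Theorem~IV.1]{shu2025} requires $h<k/\bigl(2\mu_{\T}r_{\T}((r_s)_{\T}+1)\bigr)$, where $(r_s)_{\T}\ge1$ is the multi-rank sum of $\T_k(\M)$. The bound \eqref{eq:horizon} is $((r_s)_{\T}+1)/2$ times as large, so it contains that result.

\section{Conclusion and future directions}\label{sec:conclusion}
The deterministic completion theorem of Shu et al.\ follows by testing the nuclear norm against one matrix built from the signs of the error. The argument also removes the multi-rank sum from their completion and prediction guarantees. It leaves open the best constant $c$ for which $\rho(\Omega)>1-c/(\mu r)$ ensures exact recovery. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} place it between $1/4$ and $1/2$.

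\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\X\neq\M$ be feasible for \eqref{eq:model}. Some entry is then unobserved, so $\delta=1-\rho(\Omega)$ is positive, and \eqref{eq:new} reads $4\delta\mu r<1$. Put
\[
M=\bcirc(\M),\qquad H=\bcirc(\X-\M)\neq0.
\]
These matrices have size $N_1\times N_2$, where $N_1=m_1m$ and $N_2=m_2m$. By \eqref{eq:tnn}, we must show that $\norm{M+H}_*>\norm{M}_*$.

\textit{1) The hypotheses in matrix form}:
The tensor $\X-\M$ vanishes on $\Omega$. By \eqref{eq:bcirc}, $H$ therefore has at most $\delta N_2$ nonzero entries in each row and at most $\delta N_1$ in each column.

Let $M=U\Sigma V\tp$ be the compact matrix SVD. The column space of $M$ lies in that of $\widehat U=\bcirc(\U)$, which has orthonormal columns, so $UU\tp\preceq\widehat U\widehat U\tp$. Comparing diagonals shows that each row of $U$ is no longer than the same row of $\widehat U$. The same holds for $V$ and $\bcirc(\V)$. By \eqref{eq:bcirc} and \eqref{eq:inc}, the rows of $U$ and of $V$ thus have length at most
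\[
a=\sqrt{\mu r/N_1}\quad\text{and}\quad b=\sqrt{\mu r/N_2},
\]
respectively.

\textit{2) The sign matrix}:
With $\sgn(0)=0$, let
\[
G=\lambda\sgn(H),\qquad\lambda=\frac{1}{\delta\sqrt{N_1N_2}}=\frac{ab}{\delta\mu r}>4ab.
\]
The absolute row sums of $G$ are at most $\lambda\delta N_2=a/b$, and its absolute column sums are at most $\lambda\delta N_1=b/a$. By the triangle inequality, the rows of $GV$ have length at most $a$, and the rows of $G\tp U$ have length at most $b$. Also $\norm{G}\le1$, since for unit vectors $x,y$ the Cauchy--Schwarz inequality gives
\[
(x\tp Gy)^2\le\Bigl(\sum_{i,j}|G_{ij}|x_i^2\Bigr)\Bigl(\sum_{i,j}|G_{ij}|y_j^2\Bigr)\le\frac ab\cdot\frac ba=1.
\]

\textit{3) The test matrix}:
Let
\[
W=UV\tp+(I-UU\tp)\,G\,(I-VV\tp).
\]
Since $WV=U$, we have $\langle W,M\rangle=\operatorname{tr}\Sigma=\norm{M}_*$. The two summands of $W$ have orthogonal column spaces, so
\[
\norm{Wy}_2^2\le\norm{V\tp y}_2^2+\norm{(I-VV\tp)y}_2^2=\norm{y}_2^2
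\]
for every $y$. Thus $\norm{W}\le1$. Multiplying out,
\begin{equation}\label{eq:four}
\begin{aligned}
W-G={}&UV\tp-U(G\tp U)\tp-(GV)V\tp\\
&+U(U\tp GV)V\tp.
\end{aligned}
\end{equation}
In each of these four terms, every entry is the inner product of a vector of length at most $a$ with one of length at most $b$. (For the last term, use $\norm{U\tp GV}\le1$.) Hence all entries of $W-G$ are at most $4ab$ in absolute value. By the duality of the spectral and nuclear norms,
\begin{align*}
\norm{M+H}_*&\ge\langle W,M+H\rangle\\
&=\norm{M}_*+\langle G,H\rangle+\langle W-G,H\rangle\\
&\ge\norm{M}_*+(\lambda-4ab)\norm{H}_1>\norm{M}_*.
\end{align*}
This proves the theorem.\hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}
Let $U_0=I_r\otimes(1,1)\tp/\sqrt2\in\R^{2r\times r}$. Let $\U$ have face slice $U_0$ at $g=0$ and vanish elsewhere, and put $\M=\U*\U\tp$. This is a skinny t-SVD with $\V=\U$, $\mathcal{S}=\mathcal{I}$ and $m_1=m_2=2r$. Every horizontal sub-tensor of $\U$ has squared norm $1/2$, so \eqref{eq:inc} holds with $\mu=m$.

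Let $\Omega$ omit only the positions $(1,2,0)$ and $(2,1,0)$. Then $\rho(\Omega)=1-1/(2rm)=1-1/(2\mu r)$. Negate the first horizontal sub-tensor of $\M$, and then the first lateral one. This changes exactly the two omitted entries. It only negates rows and columns of $\bcirc(\M)$, so the result is a second feasible tensor with the same nuclear norm.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pred}}
Let $\Omega_{\T}$ be the set of positions $(i,j,g)$ for which time $i-j+1$ modulo $t$ is observed. A horizontal sub-tensor of $\T_k(\M)$ contains $k$ distinct time steps, and a lateral one contains all $t$, each once. At most $h$ of them are unobserved. Since $k\le t$,
\[
\rho(\Omega_{\T})\ge1-\frac hk>1-\frac{1}{4\mu_{\T}r_{\T}}.
\]
Let $\X\neq\M$ be feasible for \eqref{eq:tctnn}. Then $\T_k(\X)$ and $\T_k(\M)$ agree on $\Omega_{\T}$. They are distinct, because their first lateral sub-tensors are $\X$ and $\M$. Theorem~\ref{thm:main} gives $\norm{\T_k(\X)}_{\circledast}>\norm{\T_k(\M)}_{\circledast}$.\hfill$\square$

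\end{document}
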